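# Ruling Out the Truth: The Survival of Models under Costly Bayesian Updating

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given enough data, a Bayesian discards false models of the world and keeps the true one. We ask which models are discarded when updating is costly. Following Kominers, Mu, and Peysakhovich, we consider a log-utility agent who bets on which of $n$ models is true and decides, after seeing each signal, whether to process it. With full-support signals, at least two models survive. There is almost no other general restriction. Assign to each state any set of two, or of at least four, models. We construct an open set of information structures under which exactly the assigned models survive in a myopic agent's beliefs, almost surely, in every state, for every full-support prior and every sufficiently small positive cost. The same holds for patient agents when signals arrive rarely enough. In particular, for $n=3$ and for $n\ge5$, the agent can rule out the true model, and only the true model, whichever model is true. Sets of exactly three survivors are left open.

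## 1 Introduction

Learning is often described as a process of elimination. When finitely many models make distinct predictions and one of them is correct, Bayes' rule drives the probability of each of the others to zero.

Kominers, Mu, and Peysakhovich (2019), henceforth KMP, study an agent who must pay to apply Bayes' rule. He sees each signal, processes it if doing so is worth the cost, and otherwise forgets it. KMP show that such an agent can stop updating, cycle forever, or settle on a wrong belief. Their examples have two models, and with two models nothing is ever eliminated: both probabilities stay bounded away from zero.

With three or more models, a new possibility appears. An agent who cycles between two models keeps paying for updates, and each update also moves the probabilities of the remaining models. Those models may be too unlikely to influence what he attends to, so they are judged on evidence selected for another purpose. Which of them does he rule out?

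We show that the answer can be prescribed almost at will, separately in each state of the world. Choose for each state a set of survivors, of size two or at least four, which need not contain the truth. A single information structure then produces all of these outcomes with probability 1, for every full-support prior and every sufficiently small cost. For a myopic agent this holds on an open set of information structures. It holds for a patient agent once informative signals are made sufficiently rare.

An arbitrarily small cost can therefore reverse Bayesian learning. With three models, or with five or more, there is an information structure under which a costless Bayesian keeps only the truth, while a costly Bayesian discards only the truth. With four or more models, the agent can also be made nearly certain, nearly all of the time, of any prescribed function of the true state.

The mechanism is that the agent's typical level of confidence depends on the true state, even when he has all but dismissed that state. His confidence determines which signals he processes, and those signals determine which unlikely models recover.

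### 1.1 Related Literature

The closest result is Proposition 5 of KMP, in which one information structure leads to a wrong belief for all small costs. There the agent ends up favoring the same model in both states, and the truth retains positive probability. We borrow three ideas from KMP: weak signals can be filtered out while strong ones are processed; the asymmetry of relative entropy can keep beliefs out of traps; and rare signals make a patient agent nearly myopic.

Wilson (2014) and Compte (2023) study agents who ignore weak evidence about two states. Leung (2026) shows that an optimal finite memory may ignore some of many states, but the ignored set is fixed in advance and does not depend on the truth. Fudenberg, Lanzani, and Strack (2024) study naive updating on selectively remembered data. Our Proposition 2 shows that selection at fixed rates cannot eliminate the truth in every state.

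Bohren and Hauser (2021) give conditions under which learning withstands small misspecification, and Frick, Iijima, and Ishii (2020, 2023) identify environments in which it does not. Dai, Chen, and Qian (2026) study when a misspecified Thompson sampler's beliefs approach a face of the simplex. Our agent has the correct likelihoods and receives exogenous i.i.d. signals.

Our proof adapts several standard tools. We track the growth rates of rare models, as is done for rare species by Schreiber, Benaïm, and Atchadé (2011), and we use Lyapunov functions of the kind developed by Fayolle, Malyshev, and Menshikov (1995). Large sets of survivors rotate in the manner of May and Leonard (1975). The use of linear independence to prescribe one expectation per state recalls Crémer and McLean (1988).

## 2 Baseline Setup

The possible models are $\Theta=\{1,\dots,n\}$, and we call the true one the **state**. An **information structure** $\lambda$ specifies a distribution $\lambda_\theta$ on a finite signal set for each $\theta$. It has **full support** if every $\lambda_\theta(s)$ is positive. Signals are i.i.d. given the state.

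As in the constructions behind KMP's Propositions 4 and 5, the payoff-relevant outcome is the model itself, and the agent learns only from signals. Each period he divides a unit of assets among the models according to his current belief $p$, and earns $\log p(\theta)$ in state $\theta$.

After seeing $s$, he can **accept** it, paying $c>0$ to replace $p$ with the posterior $\bar p$. Otherwise he keeps $p$ and forgets $s$. A myopic agent accepts if and only if the **decision value**
$$D(p,s)=\sum_k\bar p(k)\log\frac{\bar p(k)}{p(k)}$$
exceeds $c$ (KMP, Proposition 1). We write $p_t$ for his belief after $t$ periods, and $g(p)=1-\max_kp(k)$ for his **doubt**.

For $\nu\in(0,1]$, let $\lambda^\nu$ draw a signal from $\lambda$ with probability $\nu$ and otherwise deliver an uninformative blank. An agent with discount factor $\delta\in[0,1)$ compares his two options by their expected discounted payoffs net of costs, with the state distributed according to $\bar p$. He may hold any conjecture about his future acceptance decisions, provided that he does not expect to pay for blanks.

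**Definition 1.** *Model $k$ is **ruled out** if $p_t(k)\to0$. Otherwise it **survives**.*

## 3 Which Models Survive?

We begin with two restrictions. First, the agent cannot narrow the field to a single model.

**Proposition 1.** *If the prior and the information structure have full support, then at least two models survive for a myopic agent.*

*Proof.* Let $M$ bound all likelihood ratios. Treating a most likely model separately from the others gives
$$D(p,s)\le\sum_k\frac{(\bar p(k)-p(k))^2}{p(k)}\le(n+1)M^2g(p).$$
So the agent updates only when $g(p)>c/((n+1)M^2)$. An update divides $g$ by at most $M$. Hence $\inf_tg(p_t)>0$, which is impossible if only one model survives. $\square$

The same argument applies to KMP's patient agents. By their Proposition 3, when $c>0$, $\delta<1$, and signals have full support, no signal is accepted once doubt is small enough.

Second, a filter that does not respond to beliefs must spare the truth in some state.

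**Proposition 2.** *Suppose that the prior and the information structure have full support, and that each signal $s$ is accepted independently with a fixed probability $a(s)$. Then in some state the true model survives almost surely.*

*Proof.* We may assume $a\ne0$. Let $\theta$ maximize $A_\theta=\sum_sa(s)\lambda_\theta(s)$. In state $\theta$, the process $\log(p_t(\theta)/p_t(k))$ is a random walk. By the log-sum inequality, its mean step is at least $A_\theta\log(A_\theta/A_k)\ge0$, and the mean is zero only if every step is zero. Each of these walks is therefore almost surely bounded below. $\square$

Our main result shows how little remains true when the agent chooses the filter.

**Proposition 3.** *Let $n\ge3$. For each $\theta$, let $E(\theta)\subseteq\Theta$ have either exactly two or at least four elements. There exist a finite signal set, a nonempty open set $\Lambda$ of full-support information structures that distinguish all models, a constant $\bar c>0$, and numbers $\nu_\delta\in(0,1]$ with $\nu_0=1$, such that the following holds.*

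*Suppose that an agent with discount factor $\delta<1$ faces $\lambda^\nu$, where $\lambda\in\Lambda$ and $0<\nu\le\nu_\delta$. Suppose that his prior has full support and that $0<c\le\bar c\,g(p_0)$. Then in every state $\theta$, almost surely, the set of surviving models is exactly $E(\theta)$, and*
$$\limsup_{t\to\infty}\frac1t\log p_t(k)<0\qquad\text{for all }k\notin E(\theta).$$

The proof is in the appendix. Here we describe the idea informally.

### 3.1 Discussion

Suppose there are three models, and each signal is good or bad news about one of them. Bad news is relatively strong, while good news is weak but frequent. If model 3 is far behind, news about it is not worth processing. Its probability rises when the agent accepts bad news about models 1 and 2, and falls when he accepts good news about them.

If model 1 is true, the agent usually has little doubt. He processes only strong signals, which are bad news, so model 3 recovers. If model 3 is true, the evidence does much less to settle the contest between 1 and 2. The agent is often in doubt and processes the weak signals too, so model 3 sinks. The doubt caused by neglecting the truth leads him to accept the signals that count against it.

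The construction makes this systematic. When two models dominate, the logarithm of doubt has a roughly exponential distribution, with a rate that depends on the pair and on the state. We arrange for all these rates to differ. We then use signals of graded strengths to make the drift of each trailing model a chosen function of doubt, without materially disturbing the leading pair. Because exponentials with different rates are linearly independent, we can prescribe the average drift of every trailing model, behind every pair, in every state.

When $E(\theta)$ has at least four elements, its members take turns in the leading pair, and at each late date some member is exponentially unlikely. The waits between turns become long enough that the transitions do not matter. With exactly three survivors this device is unavailable, and we do not know whether Proposition 3 extends to that case.

### 3.2 Example 1: Discarding Only the Truth

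For any $n\ge3$, we can take $E(\theta)$ to be a pair that omits $\theta$. The agent then rules out the truth in every state. His per-period payoff falls to $-\infty$ at a linear rate, whereas never updating would have kept it constant.

For $n=3$ or $n\ge5$, we can take $E(\theta)=\Theta\setminus\{\theta\}$. An observer of the agent's beliefs can then identify the state: it is the one model that the agent rules out.

### 3.3 Example 2: Relabeling the States

We can also prescribe the model in which the agent believes.

**Proposition 4.** *Let $n\ge4$ and let $f:\Theta\to\Theta$ be any map. The sets $E(\theta)$ and $\Lambda$ in Proposition 3 can be chosen so that, under the hypotheses of that proposition, almost surely in every state $\theta$,*
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\bigl(1-p_t(f(\theta))\bigr)\le Cc^{\gamma},$$
*and $\theta$ is ruled out if $f(\theta)\ne\theta$. The constants $C,\gamma>0$ do not depend on $c$ or $p_0$.*

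For instance, $f$ can be a permutation without fixed points. As updating becomes cheaper, the agent's long-run average confidence in the wrong answer then approaches certainty in every state.

## 4 Conclusion

Under costly updating, the evidence that reaches an unlikely model is selected by the contest among the likely ones. We have shown that this selection can override the data completely, even when the cost is arbitrarily small and the agent's likelihoods are correct.

These are possibility results. Our information structures have many signals, and we give no useful bound on how soon the long run arrives. Whether sets of exactly three survivors can be prescribed in the same way remains open.

## A Proofs Omitted from the Main Text

### Proof of Proposition 3

#### Step 1: The information structure

For each $\theta$, write $E(\theta)=\{e_0,\dots,e_q\}$, where $q=1$ or $q\ge3$, and put $e_{q+1}=e_1$. Give each pair $F$ of models an **entrant** and a **successor** as follows.

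| Pair $F$ | Entrant | Successor |
|---|---|---|
| $e_0\notin F$ | $e_0$ | $\{e_0,\min F\}$ |
| $\{e_0,k\}$ with $k\notin E(\theta)$ | $e_1$ | $\{e_0,e_1\}$ |
| $\{e_0,e_s\}$ with $q\ge3$ | $e_{s+1}$ | $\{e_0,e_{s+1}\}$ |
| $\{e_0,e_1\}$ with $q=1$ | none | none |

Our aim is that, while $F$ leads, its entrant rises and all other trailing models fall.

Put $d_{kk}=0$, and choose $d_{kl}=d_{lk}$ with $\sum_{k<l}|1-d_{kl}|<1/2$. We require that, for all $i\ne j$, the $n$ numbers $d_{\theta j}-d_{\theta i}$ be nonzero and distinct. This excludes finitely many hyperplanes. Given $\theta$, we always label a pair $F=\{i,j\}$ so that $d_{\theta i}<d_{\theta j}$. Define
$$\gamma=\frac14\min_{\theta,F}\frac{d_{\theta j}-d_{\theta i}}{d_{ij}}\in\Bigl(0,\frac14\Bigr],\qquad \alpha(\theta,F)=\frac{d_{\theta j}-d_{\theta i}+b_i-b_j}{d_{ij}}.$$
The $\alpha(\theta,F)$ are distinct affine functions of $b\in\mathbb R^n$. Choose $b$ with $0<\|b\|_1\le\gamma/30$ at which their values are distinct. Then every $\alpha(\theta,F)\ge3\gamma$.

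Let $V_0=4n/\gamma$. For $k\notin F$, set $V(\theta,F,k)=V_0$ if $k$ is the entrant, and $V(\theta,F,k)=-2V_0$ otherwise. Exponentials with distinct rates are linearly independent on $(0,1)$. So for each triple $T\subseteq\Theta$ there is a smooth function $\tau_T$ on $\mathbb R$, compactly supported in $(0,1)$, such that
$$\int_0^1e^{-\alpha(\theta,F)x}\,\tau_{F\cup\{k\}}(x)\,dx=V(\theta,F,k)\qquad\text{for all }\theta,\ F,\ k\notin F.\tag{1}$$
Fix $C_0>2\sum_T\|\tau_T'\|_\infty$.

Constants in $O(\cdot)$ depend only on the objects chosen so far. We next choose, in order, a large integer $N$, a small $\eta>0$, a small $\zeta>0$, and a small $\bar c>0$, each as extreme as needed given the earlier ones.

Let $x_m=m/N$ for $0\le m\le N$, and let $x_{N+1}=2$. Put $\rho_m=\eta e^{-x_m/2}$ and $r_m=\tanh\rho_m$. A signal is a pair $(\sigma,m)$, with $\sigma\in\{-1,1\}^n$ and **layer** $m\in\{0,\dots,N+1\}$. Signals in layer 0 are **base** signals. Define the positive weights
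$$\begin{aligned}
w_0(\sigma)&=1+\sum_{k<l}(1-d_{kl})\sigma_k\sigma_l+\frac{\eta^2}{r_0}\,b\cdot\sigma,\\
w_m(\sigma)&=\frac{\eta^2}{r_m}\Bigl[\frac{C_0}N-2\sum_T\bigl(\tau_T(x_m)-\tau_T(x_{m-1})\bigr)\prod_{k\in T}\sigma_k\Bigr]\qquad(1\le m\le N),\\
w_{N+1}(\sigma)&=\frac{\eta^2}{r_{N+1}}\bigl(2\|b\|_1-b\cdot\sigma\bigr).
\end{aligned}$$
Writing $\langle\cdot\rangle$ for the uniform average over $\sigma$, set
$$\lambda^\circ_\theta(\sigma,m)=\frac{w_m(\sigma)(1+r_m\sigma_\theta)}{2^nZ},\qquad Z=\sum_m\langle w_m\rangle=1+O(\eta).$$
These probabilities sum to one, because $\sum_mr_m\langle w_m\sigma_\theta\rangle=\eta^2b_\theta-\eta^2b_\theta=0$. Accepting $(\sigma,m)$ multiplies each $p(k)$ by $e^{\rho_m\sigma_k}$, up to normalization.

The set $\Lambda$ will be a small neighborhood of $\lambda^\circ$ on which all log-likelihoods are within $\zeta$ of those of $\lambda^\circ$. In particular, each $\log p_t(k)$ moves by at most 1 per period.

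#### Step 2: Which signals are accepted

Let $D^\circ$ denote decision values computed under $\lambda^\circ$, and write $g$ for $g(p)$.

**Lemma 1.** *We can choose $\Lambda$ and $\nu_\delta$, with $\nu_0=1$, so that the following holds with $c'=(1-\delta)c$. A non-blank signal is accepted if $D^\circ>c'+\zeta(c'+g)$ and rejected if $D^\circ<c'-\zeta(c'+g)$.*

*Proof.* If $\bar p(k)\propto p(k)e^{y_k}$, then $\partial D/\partial y_k=\bar p(k)\bigl(y_k-\sum_l\bar p(l)y_l\bigr)$. For $\|y\|_\infty\le1$, the absolute values of these derivatives sum to $O(g)$. Hence $|D-D^\circ|\le\zeta g/2$ if $\Lambda$ is small enough. This settles the case $\delta=0$.

For $\delta>0$, let $\mu\in\{p,\bar p\}$ be the belief retained now, and let $\mu_t$ be the belief retained $t$ periods later. Let $N_t$ count the non-blank signals in between. It is binomial with parameters $(t,\nu)$ in every state. Let $i$ be most likely under $p$.

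For $k\ne i$ we have $|\log\mu_t(k)-\log\mu(k)|\le N_t$, and these models have total $\bar p$-probability $O(g)$. The odds against $i$ under $\mu$ are $O(g)$, so $|\log\mu_t(i)-\log\mu(i)|\le O(g)(e^{N_t}-1)$. Expected future costs are at most $c\nu$ per period. Moreover, as $\nu\to0$,
$$\sum_t\delta^t\,\mathbb E(e^{N_t}-1)=\sum_t\delta^t\bigl[(1+\nu(e-1))^t-1\bigr]\to0.$$
The value of retaining $\mu$, before the current cost, is therefore
$$\frac1{1-\delta}\sum_k\bar p(k)\log\mu(k)+o(1)(g+c),$$
uniformly over beliefs, costs, and conjectures. Comparing the two options proves the lemma. $\square$

From now on we write $c$ for $c'$, and we use nothing about the agent's decisions beyond Lemma 1. Put $H=\log(2\eta^2/c)$, which is large because $\bar c$ is small. Let $\mathcal N$ be the set of full-support beliefs with
$$\log\frac{1-g}g\le H+\eta.$$
Taking $\bar c\le2\eta^2$ ensures that $p_0\in\mathcal N$. On $\mathcal N$ we have $g\ge c$, so the tolerance in Lemma 1 is at most $2\zeta g$.

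For nonconstant $\sigma$, let $\ell$ be the log-odds of the event $\{k:\sigma_k=1\}$ under $p$, and let $v(\ell)=e^\ell/(1+e^\ell)^2$. Then
$$D^\circ=4\rho_m^2\int_0^1y\,v(\ell+2\rho_my)\,dy.$$
Since $(\log v)'(\ell)=-\tanh(\ell/2)$, this gives
$$\log\frac{D^\circ}c=H+\log v(\ell)-x_m-\frac{4\rho_m}3\tanh\frac\ell2+O(\eta^2).\tag{2}$$
Call a signal **relevant** if $v(\ell)\ge g/(2n)$.

**Lemma 2.** *Let $p\in\mathcal N$.*

*(a) A relevant base signal is accepted if $-H-1.1\eta\le\ell\le H-2\eta$. In particular, the agent accepts the base signal **against the leader**, which has $\sigma_k=-1$ at one most likely model and $\sigma_k=1$ elsewhere.*

*(b) A relevant signal in layer $m$ is accepted if $H+\log v(\ell)\ge x_m+2\eta$, and rejected if $H+\log v(\ell)\le x_m-2\eta$.*

*(c) The next belief lies in $\mathcal N$.*

*Proof.* A relevant signal has $g=O(D^\circ/\eta^2)$. For small $\zeta$, it is therefore accepted if $\log(D^\circ/c)\ge\eta^2$ and rejected if $\log(D^\circ/c)\le-\eta^2$. Part (b) follows from (2).

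If $|\ell|\le H-2$, then (a) follows from (b), since $\log v(\ell)\ge-|\ell|-\log4$. If $|\ell|\ge H-2$, then (2) becomes
$$\log(D^\circ/c)=H-|\ell|-x_m-\tfrac43\rho_m\operatorname{sgn}\ell+O(\eta^2),\tag{3}$$
which again gives (a). The signal against the leader has $v(\ell)=g(1-g)\ge g/n$ and $-H-\eta\le\ell\le\log n$, so (a) applies to it.

Part (c) is immediate if $\log((1-g)/g)\le H-1$ or if the signal is rejected. Otherwise $g=O(c/\eta^2)$, so acceptance requires $\log(D^\circ/c)\ge-\eta^2$. Every nonconstant $\sigma$ satisfies $|\ell|\ge\log((1-g)/g)$, so (3) applies. After the update, the absolute log-odds of the same event are
$$|\ell|+2\rho_m\operatorname{sgn}\ell+O(\zeta)\le H+\tfrac23\rho_m\operatorname{sgn}\ell+O(\eta^2)\le H+\eta.$$
This bounds the new value of $\log((1-g)/g)$. $\square$

#### Step 3: The drift of trailing models

Put $\beta=\zeta c/n$ and $\kappa=\nu\eta^2/2$. For a pair $F=\{i,j\}$, let
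$$\mathcal C_F=\{p\in\mathcal N:p(k)\le\beta\text{ for all }k\notin F\},\qquad z=\log\frac{p(i)}{p(j)},\qquad\xi=H-z.$$
On $\mathcal C_F$, both members of $F$ have probability at least $(1-\zeta)g\ge c/2$, and $|z|\le H+\eta+O(\zeta)$.

**Lemma 3.** *Fix $\theta$ and $F$. Let the numbers $\epsilon_k\in\{-1,0,1\}$, for $k\notin F$, satisfy $\sum_k\epsilon_kV(\theta,F,k)\le-V_0$. There is a smooth function $\psi$ such that*
$$\Phi(p)=\sum_{k\notin F}\epsilon_k\log\frac{p(k)}{\sqrt{p(i)p(j)}}+\psi(\xi)$$
*has conditional expected increment at most $-\kappa\max\{1,e^{\gamma\xi}\}$ in state $\theta$ whenever $p\in\mathcal C_F$.*

*Proof.* Write $d=d_{ij}$, $\alpha=\alpha(\theta,F)$, and $\tau=\sum_k\epsilon_k\tau_{F\cup\{k\}}$. Let $\psi'=u$, where
$$u(\xi)=\frac1d\int_\xi^\infty e^{\alpha(\xi-y)}\bigl(4ne^{\gamma y}+\tau(y)\bigr)\,dy.$$
Then
$$d(u'-\alpha u)=-4ne^{\gamma\xi}-\tau(\xi).\tag{4}$$
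By (1), $u(0)\le(2n/\gamma-V_0)/d\le-n$. For $\xi\ge1$,
$$u(\xi)=\frac{4ne^{\gamma\xi}}{d(\alpha-\gamma)}\le\frac{4n}\gamma e^{\gamma\xi}.\tag{5}$$
Also, $u$, $u'$, and $u''$ are $O(e^{\gamma\xi})$ for $\xi\ge-1$.

We compute $Z/\nu$ times the expected increment of $\Phi$. We use the agent's actual decisions, but the probabilities and updates of $\lambda^\circ$. This replacement introduces an error of $O(\zeta)e^{\gamma\xi}$.

Call a signal **separating** if $\sigma_i\ne\sigma_j$. The indicator of this event is $\chi=(1-\sigma_i\sigma_j)/2$. A separating signal is relevant and has $\ell=\sigma_iz+O(\zeta)$. If accepted, it changes $\xi$ by $-\rho_m(\sigma_i-\sigma_j)$, and changes the sum in $\Phi$ by $\rho_m\sum_k\epsilon_k\sigma_k$. We consider four groups of signals.

*Separating base signals.* By Lemma 2(a), such a signal can be rejected only if $|z|>H-3\eta$ and accepting it would increase $|z|$. Accepting it would then increase $\Phi$. Indeed, the sum in $\Phi$ would change by at most $n\eta$. If $z>0$, then $\xi=O(\eta)$ would fall by $2\eta$, in a region where $u\le-n+O(\eta)$. If $z<0$, then $\xi$ would rise by $2\eta$, in a region where $u\ge n$ by (5).

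We therefore obtain an upper bound by treating all these signals as accepted. Averaging over $\sigma$ gives
$$\begin{aligned}
\eta\,\langle w_0(1+r_0\sigma_\theta)(\sigma_i-\sigma_j)\rangle&=\eta^2d\alpha+O(\eta^3),\\
\tfrac12\eta^2\langle w_0(1+r_0\sigma_\theta)(\sigma_i-\sigma_j)^2\rangle&=\eta^2d+O(\eta^3),\\
\eta\,\bigl|\langle w_0(1+r_0\sigma_\theta)\chi\sigma_k\rangle\bigr|&\le\tfrac12\eta^2(|b_k|+d)+O(\eta^3)\le\eta^2\qquad(k\notin F).
\end{aligned}$$
By Taylor's theorem, this group contributes at most
$$\eta^2\bigl[d(u'-\alpha u)+n+O(\eta)e^{\gamma\xi}\bigr].$$

*Separating signals in layers $1,\dots,N$.* Put $x=H+\log v(z)$. By Lemma 2(b), all those in layer $m$ are accepted if $x\ge x_m+3\eta$, and all are rejected if $x\le x_m-3\eta$. At most one layer is undecided. Since $w_m=O(\eta/N)$, that layer contributes $O(\eta^2/N)e^{\gamma\xi}$.

For the other layers, orthogonality of products of coordinates gives
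$$\langle w_m(\sigma_i-\sigma_j)\rangle=0,\qquad r_m\langle w_m\chi\sigma_k\rangle=\eta^2\bigl(\tau_{F\cup\{k\}}(x_m)-\tau_{F\cup\{k\}}(x_{m-1})\bigr).$$
So an accepted layer contributes $\eta^2(\tau(x_m)-\tau(x_{m-1}))+O(\eta^3/N)e^{\gamma\xi}$. The sum telescopes, and this group contributes
$$\eta^2\bigl[\tau(x)+O(1/N+\eta)e^{\gamma\xi}\bigr].$$

Now $x=\xi-2\log(1+e^{-z})$. If $\xi\le3$, then $x=\xi+O(e^{-H})$. If $3<\xi\le H$, then $\tau(x)=\tau(\xi)=0$. If $\xi>H$, we use only that $\tau$ is bounded. In every case,
$$\tau(x)=\tau(\xi)+O(e^{-\gamma H})e^{\gamma\xi}.$$

*Separating signals in layer $N+1$.* These are accepted only if $\xi\ge x\ge2-3\eta$. By (5), each changes $\Phi$ by at most $9n\rho_{N+1}e^{\gamma\xi}/\gamma$. Their total probability, multiplied by $Z$, is at most $3\|b\|_1\eta^2/r_{N+1}$. They contribute at most $n\eta^2e^{\gamma\xi}$.

*Non-separating signals.* These have $D^\circ=O(\eta^2\zeta c)\le c/4$, so acceptance requires $2\zeta g\ge3c/4$. Since $g\le2e^{-|z|}$, this forces $e^\xi\ge3\eta^2/(8\zeta)$, and hence $e^{\gamma\xi}\ge\eta^{-2}$ for small $\zeta$. Such a signal leaves $\xi$ unchanged and moves $\Phi$ by $O(\eta)$. The group contributes $O(\eta^3)e^{\gamma\xi}$.

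Adding the four groups and using (4), we obtain at most
$$\eta^2\Bigl[n-3ne^{\gamma\xi}+O\bigl(1/N+\eta+\zeta/\eta^2+e^{-\gamma H}\bigr)e^{\gamma\xi}\Bigr].$$
Since $\xi\ge-2\eta$, this is at most $-\eta^2\max\{1,e^{\gamma\xi}\}$. As $Z\le2$, the lemma follows. $\square$

Now fix $c$, $\lambda$, $\nu$, and the state $\theta$, and write $E=E(\theta)$. Constants may depend on these from here on, but not on the history. On $\mathcal C_F$, and one step after leaving it, $\Phi$ differs from $\sum_k\epsilon_k\log p(k)$ by a bounded amount. Lemma 3 therefore shows that, while $p_t\in\mathcal C_F$, each of the following quantities grows by at least $\kappa$ per period, up to a bounded total error and a martingale with bounded increments:

1. $\log p_t(k)$, if $k$ is the entrant;
2. $-\log p_t(k)$, for every other $k\notin F$;
3. $W_t=-\sum_{k\in E}\log p_t(k)$, if $|E|\ge4$.

For the third, note that $E\setminus F$ has at least two elements, only one of which is the entrant.

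We use two standard facts about a martingale $M_t$ with $M_0=0$ and bounded increments. First, $M_t/t\to0$ almost surely. Second, for each $a>0$, the probability that $M_t\ge-A-at$ for all $t$ tends to 1 as $A\to\infty$. This convergence is uniform given the increment bound, by Azuma's inequality and a union bound.

#### Step 4: Installing a leading pair

**Lemma 4.** *For every $K$ there is an $L$ with the following property. Suppose that $p\in\mathcal N$ and that $p(i),p(j)\ge\beta$ for two distinct models $i,j$. Then some sequence of at most $L$ signals, all accepted, leads to a belief with $p(i),p(j)\ge1/(2n)$ and $p(k)\le e^{-K}$ for all other $k$.*

*Proof.* Let $y_k=\log\bigl(p(k)/\min\{p(i),p(j)\}\bigr)$. While $\max_ky_k>3\eta$, send the signal against the leader. Each such signal is accepted and lowers $\sum_k\max\{y_k,0\}$ by at least $\eta$. This stage ends within $n\log(1/\beta)/\eta$ periods. At that point,
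$$|z|\le3\eta,\qquad\log\frac{p(k)}{\sqrt{p(i)p(j)}}\le3\eta\quad(k\ne i,j).\tag{6}$$

Next, repeatedly send the base signal with $\sigma_k=1$ only at the less likely of $i$ and $j$. By (6), $p(i),p(j)\ge1/(2n)$, so this signal is relevant and is accepted by Lemma 2(a). It preserves $|z|\le3\eta$ and lowers each of the other expressions in (6) by at least $\eta/2$. A bounded number of repetitions suffices. $\square$

#### Step 5: The long run

Fix a large $K$, with $e^{-K}<\beta$, and divide time into **rounds**. Each round starts with a designated pair $F$ whose members have probability at least $\beta$. For the first round we take the two most likely models, which qualify because $g\ge c$.

A round first checks whether the incoming signals follow the sequence in Lemma 4, and ends at the first deviation. If there is no deviation, it continues until the belief leaves $\mathcal C_F$. It **succeeds** if the entrant's probability exceeds $\beta$ at that exit, or if $F$ has no entrant and the exit never occurs.

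After a success we designate the successor of $F$. Its members have probability at least $\beta$, since members of $F$ have probability at least $c/(2e)$ at the exit. After a failure we designate the two most likely models.

By item 1 and the bound $\log p_t(k)\le0$, a round with an entrant ends almost surely. Now suppose that the prescribed sequence has arrived. By item 2, if $K$ is large, then with probability at least $1/2$ every non-entrant outside $F$ stays below $\beta$ up to and including the exit date. So every round succeeds with conditional probability at least some $\pi>0$.

**Case $|E|=2$.** At most two consecutive successes lead to the pair $E$, and a further success is a round that never ends. Hence, almost surely, some round with pair $E$ lasts forever. Both members of $E$ then keep probability at least $c/2$. By item 2, all other probabilities vanish exponentially.

**Case $|E|\ge4$.** Every round ends. Group the rounds into consecutive blocks of $n+1$, and call a block successful if all its rounds succeed. This has conditional probability at least $\pi_1=\pi^{n+1}$. During a successful block, every member of $E$ belongs to some designated pair, and so has probability at least $\beta$ at some date. Infinitely many blocks succeed almost surely, so every member of $E$ survives.

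It remains to eliminate the other models. Let $X_t$ stand for any of the processes $W_t$ and $-\log p_t(k)$ with $k\notin E$. Let $R_t$ count the rounds started before date $t$. The first stage of a round lasts at most $L$ periods. Items 2 and 3 thus give a constant $B$ and, for each $X$, a martingale $M$ with bounded increments such that
$$X_t\ge X_0+\kappa t-BR_t+M_t,\tag{7}$$
provided that all pairs designated before date $t$ lie in $E$.

Choose $A$ so large that, from any starting history, the following event has probability at least $1/2$:

- each of these martingales satisfies $M_t\ge-A-\kappa t/4$ for all $t$; and
- for every $J$, at least $\pi_1J/2-A$ of the first $J$ blocks succeed.

Define
$$Q=\frac{8B(n+1)}{\kappa\pi_1},\qquad\overline W=n(Q-\log\beta),\qquad A'=B(n+1)\Bigl(1+\frac{2A}{\pi_1}\Bigr).$$
Suppose that every $X_0\ge\overline W+A+A'$. We claim that on this event,
$$X_t\ge\overline W+\kappa t/2\qquad\text{for all }X\text{ and }t.\tag{8}$$

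The claim holds at date 0. Assume that it holds before date $t$. Every model outside $E$ has then stayed below $\beta$, so (7) applies. At the start of each block so far, some member of $E$ had log-probability at most $-\overline W/n$. Each completed successful block therefore lasted at least $Q$ periods. If $J$ blocks were completed before date $t$, it follows that $\pi_1J/2-A\le t/Q$. Hence
$$BR_t\le B(n+1)(J+1)\le A'+\kappa t/4,$$
and (7) gives (8) at date $t$.

Finally, consider any history and start the rounds afresh. Two successful rounds produce a designated pair inside $E$. Lemma 4, applied with $\overline W+A+A'$ in place of $K$, then produces the initial condition required for (8). These steps succeed with probability bounded away from zero, and we restart the rounds once more from the resulting belief.

Thus the event that $\liminf_tX_t/t>0$ for every $X$ has conditional probability bounded away from zero after every history. By Lévy's zero-one law, it has probability 1. This completes the proof of Proposition 3. $\square$

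### Proof of Proposition 4

Let $h(k)<n$ be the number of applications of $f$ needed to take $k$ onto a cycle of $f$, counting fixed points as cycles. Give each pair of the form $\{k,f(k)\}$ the rank $h(k)$, and give every other pair the rank $n$. In Step 1, choose $d$ so that pairs of higher rank have larger $d_{kl}$. This is compatible with the other requirements on $d$.

If $f(\theta)=\theta$, take any $j\ne\theta$. Otherwise there are at least two models outside $\{\theta,f(\theta)\}$, and at most one of them precedes $\theta$ on a cycle. Take $j$ to be one that does not. Then $\{\theta,j\}$ has rank $n$ or $h(\theta)+1$.

In both cases $d_{\theta f(\theta)}<d_{\theta j}$. Set $E(\theta)=\{f(\theta),j\}$, so that $i=f(\theta)$ in our labeling. By Proposition 3, $\theta$ is ruled out whenever $f(\theta)\ne\theta$.

By Step 5, the belief eventually remains in $\mathcal C_{E(\theta)}$. Apply Lemma 3 with $\epsilon_k=1$ for one trailing model $k$ and all other coefficients zero. The function $\Phi$ differs from $\log p(k)$ by a bounded amount, and $\log p_t(k)$ falls by at most 1 per period. The martingale strong law therefore gives
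$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^Te^{\gamma\xi_t}\le\frac1\kappa.$$
On $\mathcal C_{E(\theta)}$,
$$1-p(i)\le\min\{1,e^{-z}\}+\zeta c\le e^{-\gamma H}e^{\gamma\xi}+c.$$
Since $e^{-H}=c/(2\eta^2)$, and $\kappa$ does not depend on $c$ or $p_0$, averaging proves the proposition. $\square$
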